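# Efficient Semiparametric Analysis of Interval-Censored Data with a Terminal Event When Diagnostic Accuracy Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of chronic disease often record an error-prone diagnosis at intermittent visits, and follow-up may be ended by death. For a shared-frailty Cox model of such data, Deng, Zeng and Wang (2026) studied the nonparametric maximum likelihood estimator when sensitivity and specificity are known constants. We show that they need be neither known nor constant. One diagnosis per subject, together with survival follow-up, identifies them without validation data or covariate effects. When they follow logistic regressions in time and covariates, the estimators of the accuracy parameters, regression coefficients and frailty variance are jointly asymptotically normal and efficient. Efficiency at the root-$n$ rate extends, uniformly in time, to the integrated baseline survival function of the disease and to the cumulative baseline hazard of death, for which only a cube-root rate had been given. Under bounded-variation conditions on the design, we need no known bound on the disease hazard, no separation between visits and no differentiability of the cumulative hazards. We also obtain standard errors and a likelihood ratio test of published accuracy values.

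*Keywords:* Cox model; interval censoring; misclassification; semiparametric efficiency; terminal event.

## 1. Introduction

When a disease is assessed only at clinic visits, its onset time is interval-censored. If every assessment is correct, the nonparametric maximum likelihood estimator (NPMLE) of the Cox regression coefficients is efficient. Huang (1996) proved this for one visit per subject, Zeng, Mao and Lin (2016) for general schedules, and Gao et al. (2019) for joint models with right-censored events.

Diagnostic errors have been studied for current status data by McKeown and Jewell (2010) and Sal y Rosas and Hughes (2011). Estimating the error rates from repeated tests has also been proposed. Meier, Richardson and Hughes (2003) do so in discrete time, García-Zattera, Jara and Komárek (2016) in a Bayesian model, and Titman (2017) by nonparametric maximum likelihood, allowing time dependence. Gu, Ma and Balasubramanian (2015) explain how the feasibility of this depends on the testing schedule. We are not aware of an efficiency theorem for a continuous-time semiparametric model in which the error rates are estimated.

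The closest work is Deng, Zeng and Wang (2026), hereafter DZW, who link a misdiagnosed disease to death through a normal random effect. Their main theorem gives efficiency of the Euclidean part of the NPMLE. It assumes known constant error rates, separated visits with twice differentiable densities, and continuously differentiable cumulative hazards. Without autopsies, it also assumes a known bound on the cumulative disease hazard. They list unknown and time-varying accuracy as directions for future research.

This paper treats both directions and removes the assumptions just listed. It also strengthens the conclusion to a functional central limit theorem that includes the death hazard. We add some design conditions of our own, which Section 4 compares with theirs.

Two arguments are central. First, survival selects subjects with small random effects, and we show that this selection separates diagnostic error from disease. The argument uses analytic continuation of a Laplace transform, as is customary in the identification theory that grew from Elbers and Ridder (1982). Second, although monotonicity gives only score inequalities, we show that the score equations hold approximately in every direction of bounded variation. This is an analogue of the theorem of Kiefer and Wolfowitz (1976); see also Durot and Lopuhaä (2014) and Söhl (2015). The compactness and operator arguments follow the plan of Murphy (1994, 1995).

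## 2. Motivating Application

DZW analyze the Alzheimer's Disease Neuroimaging Initiative with sensitivity 0.83 and specificity 0.55, taken from earlier studies. Under these values a diagnosis is positive with probability at least 0.45, whatever the true status. They report that 11.7% of diagnoses were positive, with 5.8 visits per participant on average. Even if one of those visits is a baseline visit that is negative by design, the model predicts at least $0.45\times4.8/5.8\approx37\%$ positive diagnoses.

The published specificity is therefore hard to reconcile with this cohort. We do not reanalyze the data, but the discrepancy shows the need to estimate and test accuracy within the study.

## 3. Method

### 3.1 Models and data likelihood

We observe $n$ independent, identically distributed subjects. Let $T$ and $D$ be the times to disease and death, and let $X(\cdot)$ be an external covariate process. Let $b\sim N(0,\sigma^2)$ be independent of $X$, and put $Z=e^b$. As in DZW, given $(X,b)$ the times $T$ and $D$ are independent with cumulative hazards $ZA(t)$ and $ZB(t)$, where

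$$A(t)=\int_{(0,t]}e^{\beta^\top X(s)}\,d\Lambda(s),\qquad B(t)=\int_{(0,t]}e^{\gamma^\top X(s)}\,dV(s).\tag{1}$$

The censoring time is $C\le\tau$, and visits are scheduled at $0<Q_1<\dots<Q_N\le\tau$. These variables are independent of $(T,D,b)$ given $X$. We observe $X$, $Y=\min(D,C)$ and $\Delta=I(D\le C)$.

Visit $j$ takes place if $Q_j\le Y$ and yields a diagnosis $\xi_j\in\{0,1\}$. Given all other variables, the diagnoses are independent. The probability of $\xi_j=1$ is $p(Q_j)$ if $T\le Q_j$, and $1-q(Q_j)$ otherwise. For fixed reference values $p^*,q^*\in(0,1)$, we assume

$$\operatorname{logit}p(t)=\operatorname{logit}p^*+\alpha^\top\zeta_1(t),\qquad \operatorname{logit}q(t)=\operatorname{logit}q^*+\alpha^\top\zeta_2(t).\tag{2}$$

Each entry of $\zeta_1(t)$ and $\zeta_2(t)$ is a known linear combination of $1$ and the entries of $X(t)$, with coefficients of bounded variation in $t$. The choice $\zeta_1=(1,0)^\top$, $\zeta_2=(0,1)^\top$ gives unknown constant accuracy. Omitting $\alpha$ gives the model of DZW. Write $J=p+q-1$.

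After an observed death at time $t$, an autopsy is performed with probability $r(t)$, independently of everything else. Let $G$ be its indicator; $r\equiv0$ is allowed. An autopsy counts as a last examination, at time $Y$, with $p=q=1$.

Let $Q_1^*\le\dots\le Q^*_{N^*}$ be the examination times, and put $A_l=A(Q_l^*)$. Let $\pi_l$ be the probability of the observed results for a subject who is disease-free at exactly the first $l$ examinations. Put $\theta=(\alpha,\beta,\gamma,\sigma^2)$, $\eta=(\theta,V,\Lambda)$ and $\varphi_k(v)=E(Z^ke^{-vZ})$. The likelihood of one subject is $\{e^{\gamma^\top X(Y)}dV(Y)\}^\Delta L(\eta)$, where

$$L(\eta)=\pi_0\,\varphi_\Delta\{B(Y)\}+\sum_{l=1}^{N^*}(\pi_l-\pi_{l-1})\,\varphi_\Delta\{B(Y)+A_l\}.\tag{3}$$

### 3.2 Nonparametric maximum likelihood estimation and EM algorithm

Let $\mathcal T$ be the set of examination times in the sample. We take $V$ to be a step function with jumps $V\{Y_i\}$ at the observed deaths, and $\Lambda$ to be a step function with jumps at $\mathcal T$. The jumps of $\Lambda$ may take any value in $[0,\infty]$, with $\varphi_k(\infty)=0$. The NPMLE $\hat\eta$ is any global maximizer, with $\theta$ in a set $\Theta$, of

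$$\ell_n(\eta)=\sum_{i=1}^n\big[\Delta_i\log V\{Y_i\}+\Delta_i\gamma^\top X_i(Y_i)+\log L_i(\eta)\big].$$

The profile log-likelihood is $\mathrm{pl}_n(\theta)=\max_{V,\Lambda}\ell_n(\theta,V,\Lambda)$.

The EM algorithm of DZW needs one extra update. Its E-step gives the posterior probability that each subject has the disease at each visit. The M-step for $\alpha$ is the logistic regression (2), weighted by these probabilities and their complements.

## 4. Asymptotic Theory

True values carry the subscript 0. Let $\mu$ be a probability measure on $(0,\tau]$ whose support contains $\tau$, with $\mu\{\tau\}<1$. It may be continuous, discrete or mixed. We write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm, $\|\cdot\|_\infty$ for the supremum norm on $[0,\tau]$, and $\|\cdot\|_{BV}$ for the supremum norm plus the total variation.

**Condition 1.** The set $\Theta$ is compact, has $\sigma^2>0$ throughout, and contains $\theta_0$ in its interior. The functions $\Lambda_0$ and $V_0$ are finite, continuous and strictly increasing on $[0,\tau]$, and vanish at 0.

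**Condition 2.** The covariates have the form
$$X(t)=X(0)+\int_{[0,t)}\dot X\,d\mu+\sum_{k=1}^K\omega_kI(S_k<t),$$
where $|X(0)|$, $\|\dot X\|_{BV}$, $K$ and the $|\omega_k|$ are bounded by a constant. If $a^\top X(\cdot)$ is nonrandom on $(0,\tau]$, then $a=0$.

**Condition 3.** For some $c>0$, almost surely $E\{I(C=\tau)\sum_jI(Q_j\in\mathcal J)\mid X\}\ge c\mu(\mathcal J)$ for all intervals $\mathcal J$.

**Condition 4.** The number $N$ is bounded. Put $\Omega=(X(0),\dot X,K,\omega_1,\dots,\omega_K,N,C)$ and $U=(Q_1,\dots,Q_N,S_1,\dots,S_K)$. The law of $(T,D,b)$ given $(\Omega,U)$ depends only on $X$. Given $\Omega$, the vector $U$ has a density with respect to $\mu^{N+K}$. This density, and its variation in each coordinate with the others fixed, are bounded by a constant.

**Condition 5.** For some $c>0$, $\inf_t|J_0(t)|\ge c$ almost surely. If almost surely $a^\top\zeta_1(t)=a^\top\zeta_2(t)=0$ for $\mu$-almost every $t<\tau$, then $a=0$.

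**Condition 6.** There is a $t_0$ with $\mu((0,t_0])>0$ such that $r(t)=0$ for $t<t_0$. Moreover, $r\,dV_0=r^*d\mu$ for some $r^*$ of bounded variation.

Condition 2 covers bounded time-independent covariates, smooth paths and jumps at random times. Condition 4 covers fixed schedules, ordered uniform visit times and $N\equiv1$. It permits discontinuous densities and arbitrarily close visits. For constant accuracy, Condition 5 says only that $p_0+q_0\ne1$. Condition 6 is void without autopsies.

These conditions are not nested with those of DZW. We exclude error rates equal to zero and very early autopsies, and we ask for a uniform lower bound in Condition 3 and bounded variation of $r^*$. We constrain the joint density of the visits rather than that of consecutive pairs, because every visit enters (3). We also ask more of the covariate paths than bounded variation. Some such requirement is unavoidable: with visits at times 1 and 2, no autopsies and $X(t)=X^*\sin^2(\pi t)$, the function $\ell_n$ does not depend on $\beta$.

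**Lemma 1.** *Assume Conditions 1–6. Let $\theta\in\Theta$, let $V$ be a continuous cumulative hazard, and let $\Lambda$ be nondecreasing with values in $[0,\infty]$. If the likelihoods at $\eta$ and $\eta_0$ agree almost surely, then $\theta=\theta_0$, $V=V_0$, and $\Lambda=\Lambda_0$ $\mu$-almost everywhere.*

The proof identifies $p(s)$ and $q(s)$ separately for almost every covariate path and time $s<\tau$, without using (2). It allows $\beta_0=\gamma_0=0$, and it needs no labeling convention such as $p+q>1$.

**Theorem 2.** *Under Conditions 1–6, the NPMLE exists and*
$$|\hat\theta-\theta_0|+\|\hat V-V_0\|_\infty+\|e^{-\hat\Lambda}-e^{-\Lambda_0}\|_\mu\to_p0.$$

Let $\Gamma(t)=\int_{[0,t]}e^{-\Lambda}d\mu$. For uniform $\mu$, this is proportional to the baseline restricted mean time to disease.

**Theorem 3.** *Under Conditions 1–6,*
$$\sqrt n\,(\hat\theta-\theta_0,\ \hat V-V_0,\ \hat\Gamma-\Gamma_0)$$
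*converges weakly in $\mathbb R^{\dim\theta}\times\ell^\infty[0,\tau]\times\ell^\infty[0,\tau]$ to a tight mean-zero Gaussian element. Every coordinate is asymptotically linear with the efficient influence function. In particular, the limiting covariance $\Sigma$ of $\sqrt n(\hat\theta-\theta_0)$ is the semiparametric efficiency bound, and it is nonsingular. Moreover, $\|e^{-\hat\Lambda}-e^{-\Lambda_0}\|_\mu=O_p(n^{-1/3})$.*

**Theorem 4.** *Under Conditions 1–6, for every random sequence $\theta_n\to_p\theta_0$,*
$$\mathrm{pl}_n(\theta_n)=\mathrm{pl}_n(\hat\theta)-\frac n2(\theta_n-\hat\theta)^\top\Sigma^{-1}(\theta_n-\hat\theta)+o_p(1+n|\theta_n-\theta_0|^2).$$
*The likelihood ratio statistic for a true hypothesis fixing $j$ components of $\theta$ converges in distribution to $\chi^2_j$. For every vector $a$,*
$$-2\{\mathrm{pl}_n(\hat\theta+n^{-1/2}a)-\mathrm{pl}_n(\hat\theta)\}\to_p a^\top\Sigma^{-1}a.$$

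Theorem 4 is an expansion of the type studied by Murphy and van der Vaart (2000). It yields standard errors, and the hypothesis $\alpha=0$ gives a test of the published values $(p^*,q^*)$. All four results include the case of known accuracy. The proofs are in the Supplementary Material below.

## 5. Discussion

In this model, diagnostic accuracy can be estimated from the study itself at the parametric rate. The slow convergence of $\hat\Lambda$ does not affect the rate for the death hazard.

Identification from a single visit rests on the normal random effect and on analytic continuation. It may be weak in moderate samples, so repeated visits and autopsies remain valuable. We have not studied finite-sample performance. Serially dependent errors and efficient estimation under fully nonparametric accuracy curves remain open.

## References

Deng, Y., Zeng, D. and Wang, Y. (2026). Semiparametric analysis of interval-censored data subject to inaccurate diagnoses with a terminal event. arXiv:2601.07044.

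Durot, C. and Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Stat.* 8.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence. *Rev. Econ. Stud.* 49.

Gao, F., Zeng, D., Couper, D. and Lin, D. Y. (2019). Semiparametric regression analysis of multiple right- and interval-censored events. *J. Amer. Statist. Assoc.* 114.

García-Zattera, M. J., Jara, A. and Komárek, A. (2016). A flexible AFT model for misclassified clustered interval-censored data. *Biometrics* 72.

Gu, X., Ma, Y. and Balasubramanian, R. (2015). Semiparametric time to event models in the presence of error-prone, self-reported outcomes. *Ann. Appl. Stat.* 9.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* 24.

Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* 34.

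McKeown, K. and Jewell, N. P. (2010). Misclassification of current status data. *Lifetime Data Anal.* 16.

Meier, A. S., Richardson, B. A. and Hughes, J. P. (2003). Discrete proportional hazards models for mismeasured outcomes. *Biometrics* 59.

Murphy, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. *Ann. Statist.* 22.

Murphy, S. A. (1995). Asymptotic theory for the frailty model. *Ann. Statist.* 23.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* 95.

Sal y Rosas, V. G. and Hughes, J. P. (2011). Nonparametric and semiparametric analysis of current status data subject to outcome misclassification. *Stat. Commun. Infect. Dis.* 3.

Söhl, J. (2015). Uniform central limit theorems for the Grenander estimator. *Electron. J. Stat.* 9.

Titman, A. C. (2017). Non-parametric maximum likelihood estimation of interval-censored failure time data subject to misclassification. *Stat. Comput.* 27.

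van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Zeng, D., Mao, L. and Lin, D. Y. (2016). Maximum likelihood estimation for semiparametric transformation models with interval-censored data. *Biometrika* 103.

# Supplementary Material

The lemmas in Section D use only the following notation, and do not depend on Sections A–C.

We call $(\Omega,U)$ the design and attach it to each observation; the likelihood uses only its observed part. We write $P$ for the true law, $\mathbb P_n$ for the empirical measure and $\|\cdot\|_P$ for the $L_2(P)$ norm. The symbols $\lesssim$ and $\asymp$ hide nonrandom constants. Outer probability is used where needed.

**Cumulative hazards.** Put $e(t)=e^{\beta^\top X(t)}$. For bounded $H$, define

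$$\mathcal AH(t)=e(t)H(t)-\int_{[0,t)}H\,de,\qquad de=\kappa\,\beta^\top\Big(\dot X\,d\mu+\sum_k\omega_k\delta_{S_k}\Big),\tag{S1}$$

where $\kappa(t)=\int_0^1\exp[\beta^\top\{(1-u)X(t)+uX(t+)\}]\,du$. Integration by parts gives $A=\mathcal A\Lambda$, and there is a similar formula for $B$. We use (S1) to define $A$ for any nondecreasing $\Lambda\ge0$, with $A(t)=\infty$ if $\Lambda(t)=\infty$.

The map $\mathcal A$ multiplies $1_{[s,\tau]}$ by $e(s)$ and $1_{(s,\tau]}$ by $e(s+)$. Hence $A$ is nondecreasing and $A\asymp\Lambda$. The random measure $m=\mu+\sum_j\delta_{U_j}+G\delta_Y$ has bounded mass and satisfies $Em\lesssim\mu$.

**The likelihood.** Uniformly on $\Theta$, $\varphi_k(v)$ and its $\sigma$-derivatives decay faster than any power of $v$, because $Z$ has all negative moments. Writing $B=B(Y)$, formula (3) is an integral over $Z$:

$$L=E_Z\{Z^\Delta e^{-ZB}\Pi(Z)\},\qquad \Pi(z)\asymp\begin{cases}1,&\text{no autopsy},\\ 1-e^{-zA(Y)},&\text{positive autopsy},\\ e^{-zA(Y)},&\text{negative autopsy}.\end{cases}\tag{S2}$$

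Summing (3) over all possible examination results gives, identically in the $A_l$,

$$\sum L=\varphi_\Delta(B),\qquad \sum\xi_jL=p(Q_j)\varphi_\Delta(B)-J(Q_j)\varphi_\Delta\{B+A(Q_j)\}.\tag{S3}$$

Thus $L(\eta_0)/\varphi_\Delta(B;\sigma_0)$ is the conditional probability of the results given $\mathcal F=(\Omega,U,Y,\Delta,G)$. Given a design with $C=\tau$, and for $s=Q_j$,

$$\Pr(D>t)=\varphi_0\{B(t)\},\qquad \Pr(\xi_j=1,D>t)=p(s)\varphi_0\{B(t)\}-J(s)\varphi_0\{B(t)+A(s)\}.\tag{S4}$$

The first identity holds for $t\in[0,\tau]$ and the second for $t\in[s,\tau]$.

**Scores.** Let $\mathcal E_M$ be the convex set of parameters with $\theta$ in the convex hull of $\Theta$, $V(\tau)\le M$, $\Lambda(\tau)\le M$ and $\Lambda(t_0)\ge1/M$. By (S2), $L\asymp1$ on $\mathcal E_M$. Put $F(\eta)=\Delta\gamma^\top X(Y)+\log L(\eta)$. By (S1), on $\mathcal E_M$ the first three derivatives of $F$ are uniformly bounded multilinear forms for the seminorm

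$$|(a,v,H)|_m=|a|+\int|v|\,d(m+\delta_Y)+\int|H|\,dm.$$

Let $\mathbb B=\mathbb R^{\dim\theta}\times BV\times BV$, normed by the sum of the component norms. For $g=(a,h,H)\in\mathbb B$, the score along the path $(\theta+\epsilon a,\int(1+\epsilon h)dV,\Lambda+\epsilon H)$ is

$$\dot\ell_\eta[g]=\Delta h(Y)+F'_\eta\Big(a,\int_0^\cdot h\,dV,H\Big).$$

We write $\dot\ell_0$ for $\dot\ell_{\eta_0}$. To define the path when $\Lambda+\epsilon H$ is not monotone, extend $\varphi_0$ to $v<0$ by its Taylor polynomial of degree six and set $\varphi_k=(-1)^k\varphi_0^{(k)}$. For small $\epsilon$, the path through $\eta_0$ then consists of positive probability densities, by (S3). Formula (S4) and the derivative bounds remain valid along it.

Finally, for $f=(f_0,f_1,f_2)\in\mathbb B$, define

$$[f,(a,v,H)]=f_0^\top a+\int f_1\,dv+\int f_2H\,d\mu,\qquad \langle f,g\rangle=\Big[f,\Big(a,\int_0^\cdot h\,dV_0,H\Big)\Big].$$

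Put $\|g\|_2^2=\langle g,g\rangle$ and $\|x\|_*=\sup_{\|f\|_{BV}\le1}|[f,x]|$. Also put $d_1(\eta)=|\theta-\theta_0|+\|V-V_0\|_\infty$ and $d(\eta)=d_1(\eta)+\|\Lambda-\Lambda_0\|_\mu$. Note that $d_1(\eta)\lesssim\|\eta-\eta_0\|_*$.

## A. Proof of Lemma 1

By Condition 3, the expressions (S4) agree at $\eta$ and $\eta_0$ for almost every $X$ and $\mu$-almost every $s$. Fix such a pair with $s<\tau$, and put $\lambda=A(s)$ and $\lambda_0=A_0(s)\in(0,\infty)$.

As $t$ ranges over $[s,\tau]$, the common value $u$ of $\Pr(D>t)$ covers a nondegenerate interval. Define $v$ and $v_0$ by $\varphi_0(v;\sigma)=\varphi_0(v_0;\sigma_0)=u$. Dividing the second expression in (S4) by $u$ gives

$$1-q+J\Big\{1-\frac{\varphi_0(v+\lambda;\sigma)}{\varphi_0(v;\sigma)}\Big\}=1-q_0+J_0\Big\{1-\frac{\varphi_0(v_0+\lambda_0;\sigma_0)}{\varphi_0(v_0;\sigma_0)}\Big\}.\tag{S5}$$

Both sides are real-analytic in $u$, so (S5) holds for all $u\in(0,1)$. The right side is nonconstant by Lemma S1. Hence $J\ne0$ and $0<\lambda<\infty$.

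Let $u\to0$. Lemma S1 first gives $q=q_0$, and then

$$\frac{J\lambda\log v}{\sigma^2v}\sim\frac{J_0\lambda_0\log v_0}{\sigma_0^2v_0}.$$

Thus $\log v\sim\log v_0$. The definitions of $v$ and $v_0$ and Lemma S1 also give $(\log v)/\sigma\sim(\log v_0)/\sigma_0$. Therefore $\sigma=\sigma_0$ and $v=v_0$. By uniqueness of Laplace transforms, (S5) now implies $J(1-e^{-\lambda z})=J_0(1-e^{-\lambda_0z})$ for all $z>0$. Hence $p=p_0$ and $\lambda=\lambda_0$.

Condition 5 gives $\alpha=\alpha_0$. The first expression in (S4) gives $B=B_0$, that is, $dV=e^{(\gamma_0-\gamma)^\top X}dV_0$. By left continuity, $(\gamma_0-\gamma)^\top X$ is nonrandom on $(0,\tau]$. So $\gamma=\gamma_0$ and $V=V_0$.

If $\tau$ is an atom of $\mu$, (S4) at $s=t=\tau$ now gives $A(\tau)=A_0(\tau)$. Thus $A=A_0$ $\mu$-almost everywhere, and we may truncate $\Lambda$ at a large constant without affecting this. Lemma S2 with $\chi(x)=e^{(\beta_0-\beta)^\top x}$, together with Condition 2, gives $\beta=\beta_0$ and $\Lambda=\Lambda_0$ $\mu$-almost everywhere. ∎

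## B. Proof of Theorem 2

We prove consistency of any $\hat\eta$ that maximizes $\ell_n$ at $\theta=\hat\theta$, provided $\mathrm{pl}_n(\hat\theta)\ge\mathrm{pl}_n(\theta^*)$ for some $\theta^*\to_p\theta_0$. This covers the NPMLE, maximizers under a true hypothesis, and profile maximizers at $\hat\theta=\theta^*$. Let $\tilde\Lambda$ be the step approximation to $\Lambda_0$ in Lemma S3(c).

**Existence and boundedness.** We have $L\le\varphi_\Delta(B)\lesssim\{1+V(Y)\}^{-3}$. The likelihood is continuous in $\theta$ and the jumps, including infinite jumps of $\Lambda$. It is positive somewhere and tends to zero if a jump of $V$ diverges. So its maximum is attained.

Death times are almost surely distinct, so $\sum_i\Delta_iV\{Y_i\}/\{1+V(Y_i)\}^2\le\int_0^\infty(1+v)^{-2}dv=1$. Using $\log x\le x$,

$$\ell_n(\eta)+\sum_i\Delta_i\log n\le O(n)-\#\{i:Y_i=\tau\}\log\{1+V(\tau)\}.$$

If $V$ has jumps $1/n$ and $\Lambda=\tilde\Lambda$, the left side is at least $-O(n)$ for every $\theta$, with probability tending to one. Since $P(Y=\tau)>0$, it follows that $\hat V(\tau)$ is bounded by a constant with probability tending to one.

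**The jumps of $\hat V$.** The score equations for these jumps give

$$\hat V\{Y_i\}=\frac1{n\hat R(Y_i)},\qquad \hat R(t)=\mathbb P_n\{I(Y\ge t)e^{\hat\gamma^\top X(t)}\hat z\},\qquad \hat z=-\frac{\partial\log L}{\partial B}(\hat\eta).$$

By (S2), $\hat z\asymp1$ without autopsy, and $0\le\hat z\lesssim1$ in all cases. For a positive autopsy, use
$$(z\wedge1)(1-e^{-A})\le1-e^{-zA}\le(z\vee1)(1-e^{-A}).$$
For a negative autopsy, use the fact that $\varphi_2/\varphi_1$ is decreasing. So $\hat R$ has bounded variation and is bounded away from zero, with fixed bounds and probability tending to one.

The function $R(t)=E\{I(Y\ge t)e^{\gamma_0^\top X(t)}Z\}$ has the same two properties, and $P(\Delta=1,Y\in dt)=R\,dV_0$. Hence $\tilde V(t)=\mathbb P_n\{\Delta I(Y\le t)/R(Y)\}$ converges uniformly to $V_0$. Moreover, $d\hat V=e^{\hat h}d\tilde V$, where $\hat h=\log(R/\hat R)$ lies in a fixed $BV$ ball. Therefore $V^\dagger=\int_0^\cdot e^{\hat h}dV_0$ satisfies $\|\hat V-V^\dagger\|_\infty\to_p0$.

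**The limit.** Let
$$W_n=\exp[\Delta\{\hat h(Y)+(\hat\gamma-\gamma^*)^\top X(Y)\}]\,\frac{L(\hat\eta)}{L(\theta^*,\tilde V,\tilde\Lambda)}.$$
Maximality and concavity of the logarithm give $\mathbb P_n\log\{(1+W_n)/2\}\ge0$; this averaging device is used throughout van de Geer (2000).

By Lemma S3, at a cost of $o_p(1)$ we may replace $\mathbb P_n$ by $P$, and then $(\hat V,\theta^*,\tilde V,\tilde\Lambda)$ by $(V^\dagger,\theta_0,V_0,\Lambda_0)$. This turns $W_n$ into the density ratio $W$ of $(\hat\theta,V^\dagger,\hat\Lambda)$ to $\eta_0$, which is bounded and has $PW=1$. On bounded subsets of $[-1/2,\infty)$,

$$\log(1+u)\le u-cu^2\tag{S6}$$

for some $c>0$. It follows that $P(W-1)^2\to_p0$.

Consider any deterministic sequence $(\theta_n,h_n,\Lambda_n)$, with $h_n$ in the same ball, whose density ratios tend to one in $L_2(P)$. By Helly's theorem, every subsequence has a further subsequence converging pointwise, with $\Lambda_n$ viewed as $[0,\infty]$-valued. By Lemma S3(a) and dominated convergence, the limit has density ratio one. Lemma 1 identifies it as the true parameter. Hence $\theta_n\to\theta_0$, $\int_0^\cdot e^{h_n}dV_0\to V_0$ uniformly, and $\Lambda_n\to\Lambda_0$ in $\mu$-measure. The theorem follows. ∎

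## C. Proofs of Theorems 3 and 4

Fix any deterministic $\varepsilon_n\to0$. In Steps 1–3, $\theta$ is any point with $|\theta-\theta_0|\le\varepsilon_n$, and $\hat\eta=(\theta,\hat V,\hat\Lambda)$ is any maximizer with $\theta$ held fixed. All stochastic orders are uniform in these choices and in $\|g\|_{BV}\le1$.

For a large constant $M\ge\Lambda_0(\tau)+1$, put

$$\bar\Lambda=\hat\Lambda\wedge M,\qquad \bar\eta=(\theta,\hat V,\bar\Lambda),\qquad \tilde\eta=(\theta,\hat V,\tilde\Lambda),\qquad \rho_n=n^{-1/2}+\|\bar\eta-\eta_0\|_*.$$

By Section B, $d(\bar\eta)\to_p0$. By monotonicity and Condition 6, we may assume $\bar\eta,\tilde\eta\in\mathcal E_M$. Write $d_1=d_1(\hat\eta)$.

**Step 1: the rate for $\hat\Lambda$.** Put $u=\{L(\hat\eta)/L(\tilde\eta)-1\}/2$. This function is bounded, and $\mathbb P_n\log(1+u)\ge0$.

By (S3), $u$ has conditional mean zero given $\mathcal F$ under $\tilde\eta$. The conditional probabilities under $\tilde\eta$ and $\eta_0$ differ by $O(|\tilde\eta-\eta_0|_m)$. Hence $|Pu|\le O_p(d_1+n^{-1/3})\|u\|_P$ by Lemma S3(c). Then (S6) and Lemma S3(b) give

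$$\|u\|_P^2\le O_p(1)\big\{(d_1+n^{-1/3})\|u\|_P+n^{-1/2}\|u\|_P^{1/2}+n^{-2/3}\big\},$$

so $\|u\|_P=O_p(d_1+n^{-1/3})$.

Let $\hat A$ and $\tilde A$ be the functions (1) at $\hat\eta$ and $\tilde\eta$. On $\{Y=\tau,\Delta=0\}$, the second identity in (S3) and Condition 5 give
$$1\wedge|\hat A(Q_j)-\tilde A(Q_j)|\lesssim E(|u|\mid\mathcal F).$$
Survival to $\tau$ has probability bounded below given the design. By Condition 3,

$$E\int\{1\wedge|\hat A-\tilde A|\}^2d\mu\lesssim\|u\|_P^2.$$

Here and in the next paragraph, the expectation is over a new subject, with the estimates held fixed.

Take $M$ so large that $\hat\Lambda(t)>M$ implies $\hat A(t)\ge\tilde A(t)+1$. Then $|\mathcal A(\bar\Lambda-\tilde\Lambda)|\lesssim1\wedge|\hat A-\tilde A|$. Put $\bar e(t)=Ee(t)$ and $f(t)=\int_{(0,t]}\bar e\,d(\bar\Lambda-\tilde\Lambda)$. Jensen's inequality gives $\|f\|_\mu\lesssim\|u\|_P$. Integration by parts gives

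$$(\bar\Lambda-\tilde\Lambda)(t)=\frac{f(t)}{\bar e(t)}-\int_{[0,t)}f\,d(1/\bar e),$$

and $|d(1/\bar e)|\lesssim\mu$. Consequently,

$$d(\bar\eta)=O_p(d_1+n^{-1/3}),\qquad d(\bar\eta)^2=o_p(\rho_n).\tag{S7}$$

The second statement uses $d_1\to_p0$ and $d_1\lesssim\rho_n$.

**Step 2: expansion of the score.** Put $\Psi_n[g]=\mathbb P_n\dot\ell_{\hat\eta}[g]$. Terms of (3) with $A_l=\infty$ vanish and have zero derivative. We claim that

$$\Psi_n[g]=\mathbb P_n\dot\ell_0[g]-[\mathcal Ig,\bar\eta-\eta_0]+o_p(\rho_n),\tag{S8}$$

where $\mathcal I=\mathcal D+\mathcal K$ is the operator of Lemma S5. With $\bar\eta$ in place of $\hat\eta$ on the left, this follows from Lemma S3(b), Lemma S5(i) and (S7), because $\|\dot\ell_{\bar\eta}[g]-\dot\ell_0[g]\|_P\lesssim d(\bar\eta)\to_p0$.

The two scores differ only for subjects examined in the interval $\{\hat\Lambda>M\}$. This interval has $\mu$-measure at most $d(\bar\eta)^2$. By Lemma S3(c), these exceptional subjects number $n\,o_p(\rho_n)$. It remains to show that their scores are bounded on average.

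Choose a constant $c_0$ with $\log L\le c_0-1$. We show that

$$|\dot\ell_{\hat\eta}[g]|\lesssim c_0-\log L(\hat\eta).\tag{S9}$$

Unless the subject has a negative autopsy, $L(\hat\eta)\gtrsim1$. The derivatives of $L$ are bounded as well, since $|\partial_\beta A|\lesssim A$ and $\varphi_k$ decays rapidly. So (S9) holds in this case.

For a negative autopsy, $L\asymp\varphi_1(v)$ with $v=B(Y)+A(Y)$. Then $|\dot\ell_{\hat\eta}[g]|\lesssim1+E_v(vZ+b^2)$, where $E_v$ refers to the law of $b$ tilted by $Ze^{-vZ}$. For small $c>0$, Jensen's inequality gives
$$E_v(vZ+cb^2)\le\log E(Ze^{cb^2})-\log\varphi_1(v),$$
which proves (S9).

Since $\bar\eta$ competes in the maximization, the sum of $-\log L(\hat\eta)$ over exceptional subjects is at most the corresponding sum at $\bar\eta$. The latter is at most a constant times their number. This proves (S8).

**Step 3: approximate score equations.** We show that

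$$\Psi_n[(0,h,H)]=o_p(\rho_n).\tag{S10}$$

Varying the jumps of $\hat V$ gives $\Psi_n[(0,h,0)]=0$. From now on, abbreviate $(0,0,H)$ to $H$, and put $\Phi(t)=\Psi_n[1_{[t,\tau]}]$. By maximality, $\Phi(t)\le0$ for $t\in\mathcal T$, with equality where $\hat\Lambda$ jumps.

Fix $t\in\mathcal T$, and let $\mathcal J$ be the interval on which $\hat\Lambda=\hat\Lambda(t)$. Put $\mathcal J_+=\mathcal J\cap[t,\tau]$, $\mathcal J_-=\mathcal J\setminus\mathcal J_+$ and $w_\pm=\int_{\mathcal J_\pm}w\,d\mu$, with $w$ as in Lemma S5. With $0/0=0$, define

$$H_t=\begin{cases}1_{\mathcal J_+},&\hat\Lambda(t)=0,\\[2pt] 1_{\mathcal J_+}-\dfrac{w_+}{w_++w_-}1_{\mathcal J},&\hat\Lambda(t)>0.\end{cases}$$

This direction has three properties.

First, $\Phi(t)=\Psi_n[H_t]$, because $\Phi$ vanishes at the jumps that delimit $\mathcal J$.

Second, $\int wH_t(\bar\Lambda-\Lambda_0)\,d\mu\le0$. If $\hat\Lambda(t)=0$, the integrand is nonpositive. Otherwise the integral is $w_+w_-/(w_++w_-)$ times the difference between the $w\,d\mu$-averages of $\Lambda_0$ on $\mathcal J_-$ and on $\mathcal J_+$.

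Third, $\sup_t\|H_t\|_\mu\to_p0$. If $\hat\Lambda(t)=0$, Markov's inequality gives, for each $\epsilon>0$,
$$\|H_t\|_\mu^2\le\mu\{\Lambda_0<\epsilon\}+d(\bar\eta)/\epsilon.$$
Otherwise $\|H_t\|_\mu^2\lesssim\min\{\mu(\mathcal J_-),\mu(\mathcal J_+)\}$. Since $\bar\Lambda$ is constant on $\mathcal J$ and $\Lambda_0$ is strictly increasing,
$$\mu(\mathcal J_-)\mu(\mathcal J_+)\le(\mu\times\mu)\{(s,s'):0<\Lambda_0(s')-\Lambda_0(s)<\epsilon\}+2d(\bar\eta)/\epsilon.$$
In both bounds, the first term is free of $t$ and tends to zero with $\epsilon$.

The third property and Lemma S3(b) give $\mathbb P_n\dot\ell_0[H_t]=o_p(n^{-1/2})$. By Lemma S5,
$$|[\mathcal KH_t,\bar\eta-\eta_0]|\lesssim\|H_t\|_\mu\,\rho_n=o_p(\rho_n).$$
Inserting $H_t$ in (S8) therefore yields

$$0\ge\Phi(t)=-\int wH_t(\bar\Lambda-\Lambda_0)\,d\mu+o_p(\rho_n)\ge-o_p(\rho_n).$$

Any interval $[t,\tau]$ or $(t,\tau]$ is the disjoint union of an interval $\mathcal J'$ that misses $\mathcal T$ and a set that is either empty or of the form $[t',\tau]$ with $t'\in\mathcal T$. By Lemma S3(c), $\mu(\mathcal J')=O_p(n^{-2/3})$, so (S8) gives $\Psi_n[1_{\mathcal J'}]=o_p(\rho_n)$. Thus (S10) holds uniformly for indicators of $[t,\tau]$ and $(t,\tau]$.

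A function in the unit $BV$ ball is a mixture of these indicators with bounded total weight. Since $H\mapsto\Psi_n[H]$ is integration against a finite signed measure, (S10) follows.

**Step 4: proof of Theorem 3.** By Theorem 2, Steps 1–3 apply to the NPMLE. It is an interior maximizer in $\theta$ with probability tending to one, so $\Psi_n[(a,0,0)]=0$. Taking $g=\mathcal I^{-1}f$ in (S8) and using (S10) gives

$$[f,\bar\eta-\eta_0]=\mathbb P_n\dot\ell_0[\mathcal I^{-1}f]+o_p(\rho_n),\qquad\text{uniformly in }\|f\|_{BV}\le1.\tag{S11}$$

The scores on the right have mean zero and form a Donsker class, by Lemma S3(b). Taking suprema gives $\rho_n=O_p(n^{-1/2})$. Then (S11) is a uniform asymptotically linear expansion, and (S7) gives the rate $n^{-1/3}$.

Choose $f=(a,0,0)$, $(0,1_{[0,t]},0)$ and $(0,0,-e^{-\Lambda_0}1_{[0,t]})$. Since
$$e^{-\hat\Lambda}-e^{-\Lambda_0}=-e^{-\Lambda_0}(\bar\Lambda-\Lambda_0)+O\{(\bar\Lambda-\Lambda_0)^2\},$$
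these choices give the stated weak convergence.

For efficiency, take directions $\tilde g$ whose last component is $\phi\circ\Lambda_0$, with $\phi\in C^1$ and $\phi(0)=0$. They generate smooth submodels with monotone hazards, and they are $\|\cdot\|_2$-dense in $\mathbb B$. So every $\dot\ell_0[g]$ lies in the closed tangent space. Along such a submodel, the derivative of $[f,\eta]$ is

$$\langle f,\tilde g\rangle=P\{\dot\ell_0[\mathcal I^{-1}f]\,\dot\ell_0[\tilde g]\},$$

by Lemma S5(ii). The scores $\dot\ell_0[g]$ have mean zero under every design law and autopsy probability, so they are orthogonal to the scores for those nuisance parameters. Hence $\dot\ell_0[\mathcal I^{-1}f]$ is the efficient influence function (van der Vaart, 1998, Section 25.3).

Finally, let $g=\mathcal I^{-1}(a,0,0)$. Then $a^\top\Sigma a=P\dot\ell_0[g]^2$. This is positive for $a\ne0$, because $P\{\dot\ell_0[g]\dot\ell_0[(a,0,0)]\}=|a|^2$. ∎

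**Step 5: proof of Theorem 4.** Return to a general $\theta$ with $|\theta-\theta_0|\le\varepsilon_n$, and define $\mathcal S_n$ by $a^\top\mathcal S_n=\Psi_n[(a,0,0)]$. Now (S11) holds with the extra term $-a^\top\mathcal S_n$ on the right, where $a$ is the first component of $\mathcal I^{-1}f$. Hence $\rho_n=O_p(n^{-1/2}+|\mathcal S_n|)$.

By Lemma S5(ii), the first component of $\mathcal I^{-1}(a',0,0)$ is $\Sigma a'$. Comparing the expansions at $\theta$ and at $\hat\theta$ gives
$$\theta-\hat\theta=-\Sigma\mathcal S_n+o_p(n^{-1/2}+|\mathcal S_n|).$$
Therefore

$$\mathcal S_n=-\Sigma^{-1}(\theta-\hat\theta)+o_p(n^{-1/2}+|\theta-\theta_0|).$$

For fixed data, the $\theta$-gradient of $e^{\ell_n}$ is bounded uniformly over all jumps, by the decay of $\varphi_k$. So $e^{\mathrm{pl}_n}$ is positive and Lipschitz near $\theta_0$, and $\mathrm{pl}_n$ is Lipschitz there. We have $\mathrm{pl}_n(\cdot)\ge\ell_n(\cdot,\hat V,\hat\Lambda)$, with equality at $\theta$. Hence the derivative of $\mathrm{pl}_n$ along a line with direction $a$ equals $na^\top\mathcal S_n$ wherever it exists. Integrating from $\hat\theta$ to $\theta_n$ proves the expansion, and the last assertion of the theorem follows at once.

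A maximizer under a true hypothesis is consistent by Section B, and then root-$n$ consistent by the expansion. The likelihood ratio statistic therefore equals the minimum of $n(\theta-\hat\theta)^\top\Sigma^{-1}(\theta-\hat\theta)$ over the hypothesis, up to $o_p(1)$. This converges in distribution to $\chi^2_j$. ∎

## D. Useful Lemmas

**Lemma S1.** *For fixed $\sigma>0$, $k\ge0$ and $0<\lambda<\infty$, as $v\to\infty$,*
$$\log\varphi_0(v)\sim-\frac{(\log v)^2}{2\sigma^2},\qquad \frac{\varphi_{k+1}(v)}{\varphi_k(v)}\sim\frac{\log v}{\sigma^2v},\qquad 1-\frac{\varphi_k(v+\lambda)}{\varphi_k(v)}\sim\frac{\lambda\log v}{\sigma^2v}.$$

*Proof.* The first statement follows from
$$e^{-1}\Pr(b\le-x)\le\varphi_0(e^x)\le\Pr(b\le-x+3\log x)+e^{-x^3}.$$
The function $x\mapsto\log\varphi_0(e^x)$ is concave, because marginals of log-concave functions are log-concave. Its derivative is thus monotone, and so is asymptotic to $-x/\sigma^2$. This is the second statement for $k=0$. The identity $\varphi_k(v)=e^{k^2\sigma^2/2}\varphi_0(ve^{k\sigma^2})$ extends it to every $k$. Integrating $(\log\varphi_k)'=-\varphi_{k+1}/\varphi_k$ gives the third statement. ∎

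**Lemma S2.** *Let $H\in BV$ be nonrandom and let $\chi$ be continuous. Suppose that, almost surely, $\mathcal AH(t)=\int_0^te\,\chi(X)\,d\Lambda_0$ for $\mu$-almost every $t$. Then $\chi\{X(\cdot)\}$ is nonrandom on $(0,\tau]$, and $H=\int_0^\cdot\chi(X)\,d\Lambda_0$ $\mu$-almost everywhere.*

*Proof.* Put $f=H-\int_0^\cdot\chi(X)\,d\Lambda_0$, so that $\mathcal Af=0$ $\mu$-almost everywhere. Almost surely, each $S_k$ is either an atom of $\mu$ or a continuity point of $H$ in the support of $\mu$. The function $\mathcal Af$ is continuous wherever $f$ is, so $\mathcal Af(S_k)=0$ in either case.

With $m'=\mu+\sum_k\delta_{S_k}$, formula (S1) gives $|f(t)|\lesssim\int_{[0,t)}|f|\,dm'$ for $m'$-almost every $t$. Gronwall's inequality gives $f=0$ $m'$-almost everywhere.

Let $X'$ be an independent copy of $X$. The continuous function $\int_0^t\{\chi(X)-\chi(X')\}\,d\Lambda_0$ vanishes at 0 and on the support of $\mu$. Its integrand is constant on each gap of that support, so it vanishes on all of $[0,\tau]$. Strict monotonicity of $\Lambda_0$ and left continuity now give $\chi(X)=\chi(X')$ on $(0,\tau]$. ∎

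**Lemma S3.**

*(a) Put $\Lambda^\circ=\Lambda/(1+\Lambda)$. If $V(\tau),V'(\tau)\le M$, then for arbitrary nondecreasing $\Lambda,\Lambda'\geq 0$,*
$$|L(\eta)-L(\eta')|\lesssim|(\theta-\theta',V-V',\Lambda^\circ-\Lambda'^\circ)|_m.$$

*(b) Consider a uniformly bounded class of functions $f$, indexed by a bounded Euclidean parameter and finitely many functions in a $BV$ ball. Suppose that it is Lipschitz for the Euclidean and $L_1(m+\delta_Y)$ distances. Then it is Donsker, and uniformly over the class,*
$$|(\mathbb P_n-P)f|\le O_p(1)\{n^{-1/2}\|f\|_P^{1/2}+n^{-2/3}\}.$$

*(c) Uniformly over intervals $\mathcal J$, we have $\mathbb P_nm(\mathcal J)=O_p\{\mu(\mathcal J)+n^{-2/3}\}$, and $\mu(\mathcal J)=O_p(n^{-2/3})$ if $\mathcal J\cap\mathcal T=\emptyset$. The step function $\tilde\Lambda$ that jumps only on $\mathcal T$ and agrees there with $\Lambda_0$ satisfies $\|\tilde\Lambda-\Lambda_0\|_\mu=O_p(n^{-1/3})$.*

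Part (b) applies to the log-ratios in Sections B and C, with $\Lambda^\circ$ as an index. It applies to the scores on $\mathcal E_M$ and their differences, with $\int_0^\cdot h\,dV$ as an additional index.

*Proof.* (a) For finite hazards, interpolate linearly in $(\theta,V,\Lambda^\circ)$. By (S1) and monotonicity, the change in $\Lambda^\circ$ contributes to the derivative of $A_l$ at most a constant times $(1+A_l)^2\int|\Lambda^\circ-\Lambda'^\circ|\,dm$. Also $|\partial_\beta A_l|\lesssim A_l$. The decay of $\varphi_{\Delta+1}(B+A_l)$ absorbs both factors. Infinite hazards follow by truncation.

(b) For every finite measure, a $BV$ ball has $L_2$ bracketing entropy $O(1/\epsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this with the measure $E(m+\delta_Y)$. The Lipschitz property and the Cauchy–Schwarz inequality give the same entropy bound for the class in $L_2(P)$, so it is Donsker. For uniformly bounded classes with bracketing entropy $O(1/\epsilon)$, the displayed bound is Lemma 5.13 of van de Geer (2000).

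(c) Apply (b) to $m(\mathcal J)$ and to the number of attended visits in $\mathcal J$. Both have second moment $\lesssim\mu(\mathcal J)$, and the latter has mean $\gtrsim\mu(\mathcal J)$ by Condition 3. This gives the first two statements. For the last, $\int|\Lambda_0-\tilde\Lambda|\,d\mu$ is at most $\Lambda_0(\tau)$ times the largest $\mu$-measure of an interval missing $\mathcal T$. ∎

**Lemma S4.** *If $g\in\mathbb B$ and $\dot\ell_0[g]=0$ almost surely, then $\|g\|_2=0$.*

*Proof.* Write $a=(a_\alpha,a_\beta,a_\gamma,a_\sigma)$, and let dots denote derivatives along the path of $g$. The derivatives of both expressions in (S4) vanish for almost every $X$ and $\mu$-almost every $s$.

The normal density satisfies the heat equation, so $\partial\varphi_0/\partial\sigma^2=\varphi_1\psi$, where
$$\psi(v)=\frac v2\Big\{\frac{v\varphi_2(v)}{\varphi_1(v)}-1\Big\}\sim\frac{v\log v}{2\sigma_0^2}.$$
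Put $v=B_0(t)$ and $\lambda=A_0(s)$. The first expression in (S4) gives $\dot B(t)=a_\sigma\psi(v)$. The second then gives

$$\dot p\,\frac{\varphi_0(v)-\varphi_0(v+\lambda)}{\varphi_1(v+\lambda)}-\dot q\,\frac{\varphi_0(v+\lambda)}{\varphi_1(v+\lambda)}=J_0\big[a_\sigma\{\psi(v+\lambda)-\psi(v)\}-\dot A(s)\big].\tag{S12}$$

For $s<\tau$, analyticity extends (S12) to all $v>0$. Sum it over $v=\lambda,2\lambda,\dots,k\lambda$ and apply Lemma S1. The coefficients of $\dot p$ and $\dot A(s)$ are $O(k)$. The coefficient of $\dot q$ has exact order $k^2/\log k$, and that of $a_\sigma$ has exact order $k\log k$. Letting $k\to\infty$ gives first $\dot q=0$ and then $a_\sigma=0$.

By uniqueness of Laplace transforms, (S12) now implies $\dot p(1-e^{-\lambda z})+J_0\dot A(s)ze^{-\lambda z}=0$ for all $z>0$. Hence $\dot p=\dot A(s)=0$, and Condition 5 gives $a_\alpha=0$.

Next, $\dot B=0$ gives $a_\gamma^\top X+h=0$ $V_0$-almost everywhere. By Condition 2, $a_\gamma=0$ and $h=0$ $V_0$-almost everywhere. If $\tau$ is an atom, (S12) at $s=t=\tau$ gives $\dot A(\tau)=0$. Finally, $\dot A=\mathcal AH+\int_0^\cdot e\,a_\beta^\top X\,d\Lambda_0$. Lemma S2 with $\chi(x)=-a_\beta^\top x$ gives $a_\beta=0$ and $H=0$ $\mu$-almost everywhere. ∎

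**Lemma S5.** *There is an operator $\mathcal I=\mathcal D+\mathcal K$ on $\mathbb B$ with*
$$\mathcal Dg=(a,Rh,wH),\qquad \|\mathcal Kg\|_{BV}\lesssim\|g\|_2,$$
*where $R(t)=E\{I(Y\ge t)e^{\gamma_0^\top X(t)}Z\}$, and both $R$ and $w$ have bounded variation and positive infima. It has the following properties.*

*(i) $P\dot\ell_\eta[g]=-[\mathcal Ig,\eta-\eta_0]+O\{d(\eta)^2\}$, uniformly in $\eta\in\mathcal E_M$ and $\|g\|_{BV}\le1$.*

*(ii) $\langle\mathcal Ig,\tilde g\rangle=P\{\dot\ell_0[g]\dot\ell_0[\tilde g]\}$.*

*(iii) $\mathcal I$ has a bounded inverse on $\mathbb B$.*

*Proof.* Put $x_g=(a,\int_0^\cdot h\,dV_0,H)$ and $x=\eta-\eta_0=(\tilde a,v,\tilde H)$. We have $\|\int_0^\cdot h\,dv\|_\infty\lesssim\|v\|_\infty$ and $P|x|_m^2\lesssim d(\eta)^2$. At $\eta_0$, $-\partial_B\log L$ is the conditional mean of $Z$ given the data. Taylor's formula and $P\dot\ell_0[g]=0$ therefore give

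$$P\dot\ell_\eta[g]=-\int Rh\,dv+PF''_{\eta_0}(x_g,x)+O\{d(\eta)^2\}.$$

The stated properties of $R$ follow from Conditions 2 and 3. We now represent the second term.

Split the expectation according to the finitely many values of $(N,K,N^*,\Delta,G)$ and the results, and condition on $\Omega$. Consider functions of $(u,y,s)$, where $u$ stands for $U$, $y$ for $Y$, and $s$ is an integration variable. Call such a function *regular* if it and its variation in each scalar argument are bounded by nonrandom constants. Regularity is preserved by sums, products, Lipschitz maps and integration of an argument against a finite measure.

Order indicators are regular. By Condition 2, so are $X$, $\dot X$, $\kappa$, $\zeta_1$, $\zeta_2$, $A_0$ and $B_0$, evaluated at any of the arguments. Hence $L(\eta_0)$ is regular. So is its reciprocal, after a truncation that has no effect where the density is positive.

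By Conditions 4 and 6, on each piece $(U,Y)$ has a regular subdensity with respect to a product measure. The factor for $U$ is $\mu^{N+K}$. The factor for $Y$ is $\delta_C$ under censoring, $(1-r)\,dV_0$ for death without autopsy, and $\mu$ for autopsy.

By (1), (S1) and the chain rule, $F''_{\eta_0}(x_g,x)$ is a sum of boundedly many products $c\,\phi(x_g)\tilde\phi(x)$ with $c$ regular. Applied to a triple $(a,v,H)$, each of $\phi$ and $\tilde\phi$ is one of the following:

1. a coordinate of $a$;
2. an integral $\int f\,dv$ or $\int fH\,d\mu$, with $f$ regular;
3. the value of $H$ at one coordinate of $U$, or at $Y$ in the case of autopsy.

If $\phi$ has type 1 or 2, then $\phi(x_g)$ is regular with bounds $O(\|g\|_2)$. In every case $E|\phi(x_g)|\lesssim\|g\|_2$.

Suppose that $\tilde\phi$ has type 1 or 2. The expected product is then a pairing with $x$. Its coefficient is $E\{c\,\phi(x_g)\}$ or $s\mapsto E\{c\,\phi(x_g)f(s)\}$, which has norm $O(\|g\|_2)$ in $\mathbb B$.

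Suppose that $\tilde\phi$ has type 3. Integrating out all the other coordinates gives $\int f_2\tilde H\,d\mu$. Regularity gives $\|f_2\|_{BV}\lesssim\|g\|_2$, unless $\phi$ is evaluation at the same coordinate. In that remaining case, $f_2$ is $H$ times a fixed function of bounded variation.

Let $-w$ be the sum of these fixed functions. Collect all other terms, with their signs reversed, in $\mathcal K$, and subtract $(a,0,0)$. This proves (i) and the bound on $\mathcal K$.

To bound $w$ below, let $\partial_j$ denote differentiation with respect to the value of $\Lambda$ at the $j$th point of type 3, treated as a separate variable. Then $w\,d\mu$ is the mean of the random measure that puts mass $-\partial_j^2F$ at the $j$th point. The first identity in (S3) gives
$$E(-\partial_j^2F\mid\mathcal F)=E\{(\partial_jF)^2\mid\mathcal F\}\ge0.$$
For an attended visit, the second identity gives

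$$|E(\xi_j\partial_jF\mid\mathcal F)|=|J_0(Q_j)|\,e(Q_j)\,\frac{\varphi_{\Delta+1}\{B+A_0(Q_j)\}}{\varphi_\Delta(B)}\gtrsim1.$$

By the Cauchy–Schwarz inequality and Condition 3, $w\ge c>0$ $\mu$-almost everywhere. Replacing $w$ by $w\vee c$ makes this hold everywhere.

For (ii), let $\eta_\epsilon$ be the path through $\eta_0$ in direction $\tilde g$. Differentiate the identity $E_{\eta_\epsilon}\dot\ell_{\eta_\epsilon}[g]=0$ at $\epsilon=0$, and use the expansion in (i), which holds along this path.

For (iii), $\mathcal D$ is boundedly invertible. By Helly's theorem, every bounded sequence in $\mathbb B$ has a subsequence that converges in $\|\cdot\|_2$, so $\mathcal K$ is compact on $\mathbb B$. If $\mathcal Ig=0$, then (ii) and Lemma S4 give $\|g\|_2=0$. Hence $\mathcal Kg=0$, so $\mathcal Dg=0$ and $g=0$. The Fredholm alternative completes the proof. ∎
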